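# THE HOMOTOPY TYPES OF SOLUTION SETS TO GENERIC SMOOTH SYMMETRIC VECTOR EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider smooth symmetric vector equilibrium problems with $m$ and $p$ componentwise ordered criteria, where $m+p\ge3$. The data are convex in the deviation variable, and the strategy sets are compact, convex, finite-dimensional and satisfy the linear independence constraint qualification. We show that the generic solution sets have exactly the homotopy types of the compact stably parallelizable $(m+p-2)$-manifolds with nonempty boundary. Each such manifold is even homeomorphic to the equilibrium set of every game in a nonempty open set of finite two-person games. When $m=p$, this open set can be chosen to contain zero-sum games.

## 1. INTRODUCTION

Vector equilibrium problems grew out of the vector variational inequalities of Giannessi [10]. The symmetric problem, studied by Fu [9], couples two of them, one for each of two decision makers. Its classical instance is Shapley's zero-sum matrix game with vector payoffs [23]. Such a problem usually has a continuum of solutions. One therefore wants to know the shape of the solution set, and whether one can travel within it from one solution to another.

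Most known answers are sufficient conditions for connectedness. Lee et al. [19] and Cheng [5] gave such conditions for vector variational inequalities, and Gong [11] for vector equilibrium problems. Zhong, Huang and Wong [27] treated the symmetric problem. They obtained connectedness under hypotheses that include joint concavity in the two strategies, and path-connectedness under a further monotonicity condition. Other sufficient conditions appear in [13, 20], and Huong, Yao and Yen [17] proved finiteness of the number of components for a class of polynomial vector variational inequalities. In a matrix game, however, joint concavity holds only when the payoffs have no bilinear part (Remark 2.1).

For games with scalar payoffs much more is known. A generic finite game has a finite, odd number of equilibria (Wilson [26], Harsanyi [14]). Degenerate games realize every nonempty compact semialgebraic set up to homeomorphism (Balkenborg and Vermeulen [1]; see also Datta [7]). For vector payoffs, Borm, Vermeulen and Voorneveld [2] showed that the equilibrium set need not be a finite union of polytopes, and De Marco and Morgan [8] showed that generic finiteness fails. We know of no result that says what replaces the oddness theorem, even for zero-sum games with two criteria.

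This paper settles that question for two players, up to homotopy. Let the players have $m$ and $p$ criteria, with $d=m+p-2\ge1$. Under the smoothness, convexity and compactness assumptions of Section 2, the solution set of a generic problem is homotopy equivalent to a compact stably parallelizable $d$-manifold with nonempty boundary (Theorem 3.1). Our main result is the converse: every such manifold is homeomorphic to the solution set of a finite game, zero-sum if $m=p$, and of all nearby games (Theorem 4.1). For comparison, a scalar zero-sum game has a convex solution set. With two criteria, closed orientable surfaces of every genus occur as components that survive perturbation. With three criteria, every finitely presented group occurs stably as the fundamental group.

Several tools are borrowed. Genericity, stability and the manifold property of complementarity sets and Karush–Kuhn–Tucker sets are studied in [12, 22, 24], and our smoothing is Harsanyi's logarithmic one [14]. Lemma 2.2 is a version of Smale's theorem [25], proved with Cellina's approximate selections [3]. The ideas of computing with small subgames, and of merging them by matching pennies, come from [4, 6]. Here they must be made to control the entire solution set, for all weights and under perturbation.

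## 2. PRELIMINARIES

The following assumptions are in force in all sections. The integers $m,p\ge1$ satisfy $d=m+p-2\ge1$. The sets
$$A=\{x\in R^r:\alpha_i(x)\ge0\ \ \forall i\},\qquad B=\{y\in R^{r'}:\beta_j(y)\ge0\ \ \forall j\}$$
are compact and are defined by finitely many smooth ($C^\infty$) concave functions. Each contains a point where all its inequalities are strict, and the gradients of the active constraints are linearly independent at each of its points. The maps $F(x,y,u)\in R^m$ and $G(x,y,v)\in R^p$ are smooth, their components are convex in the last variable, and $F(x,y,x)=0$, $G(x,y,y)=0$. We write $|\cdot|$ for the maximum norm, and use it for Lipschitz constants and $C^1$ norms.

The symmetric vector equilibrium problem asks for $(x,y)\in A\times B$ with
$$F(x,y,u)\notin-\operatorname{int}R^m_+\quad\forall u\in A,\qquad G(x,y,v)\notin-\operatorname{int}R^p_+\quad\forall v\in B.\tag{2.1}$$
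Its solution set is $S=S(F,G)$. Replacing the interiors by $R^m_+\setminus\{0\}$ and $R^p_+\setminus\{0\}$ defines the set $E$ of efficient solutions. To *tilt* the problem by $(a,b)\in R^r\times R^{r'}$ is to add $\langle a,u-x\rangle$ to every component of $F$ and $\langle b,v-y\rangle$ to every component of $G$.

**Remark 2.1.** A *game* is a pair of maps $f:A\times B\to R^m$ and $g:A\times B\to R^p$, each affine in $x$ and in $y$ separately. It defines a problem through
$$F(x,y,u)=f(u,y)-f(x,y),\qquad G(x,y,v)=g(x,v)-g(x,y).$$
The game is *zero-sum* if $g=-f$. It is *finite* if $A$ and $B$ are simplices of mixed strategies, viewed in their affine hulls. A nonzero bilinear form is indefinite, so $F(\cdot,\cdot,u)$ is concave, as required in [27], only if $f$ has no bilinear part.

Let $\Delta_m$ be the simplex of probability vectors in $R^m$. The weight space $\Theta=\Delta_m\times\Delta_p$ has dimension $d$. By separation (see [27, Lemma 2.1]), $(x,y)\in S$ if and only if, for some $(\lambda,\mu)\in\Theta$, the point $x$ minimizes $\langle\lambda,F(x,y,\cdot)\rangle$ on $A$ and $y$ minimizes $\langle\mu,G(x,y,\cdot)\rangle$ on $B$. Let $S^+$ be the set obtained from strictly positive weights. Then $S^+\subset E\subset S$, and $S^+=E$ for finite games [18, 23].

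Put $T_\lambda=\sum_k\lambda_k\nabla_uF_k(x,y,x)$ and $U_\mu=\sum_l\mu_l\nabla_vG_l(x,y,y)$. Let $\Gamma(F,G)$ be the set of all $(x,y,\lambda,\mu,\xi,\eta)$ with $(\lambda,\mu)\in\Theta$ and
$$\begin{cases}T_\lambda=\sum_i\xi_i\nabla\alpha_i(x),&\alpha_i(x)\ge0,\ \ \xi_i\ge0,\ \ \alpha_i(x)\xi_i=0,\\ U_\mu=\sum_j\eta_j\nabla\beta_j(y),&\beta_j(y)\ge0,\ \ \eta_j\ge0,\ \ \beta_j(y)\eta_j=0.\end{cases}\tag{2.2}$$
By the Karush–Kuhn–Tucker theorem, the projection $\pi$ to $(x,y)$ maps $\Gamma(F,G)$ onto $S$. Its fibres are convex.

**Definition 2.1.** A *system* on an open subset $N$ of a finite-dimensional affine space consists of smooth functions of three kinds: equations $\varphi_1,\dots,\varphi_k$, pairs $(\rho_1,\sigma_1),\dots,(\rho_n,\sigma_n)$, and finitely many side constraints $c_l$. For $t\in R^n_+$ put
$$\Gamma_t=\{\varphi_j=0,\ \rho_i\ge0,\ \sigma_i\ge0,\ \rho_i\sigma_i=t_i,\ c_l\ge0\ \text{ for all } i,j,l\}.$$
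The system is *regular* if, at each point of $\Gamma_0$, those of the functions $\varphi_j,\rho_i,\sigma_i,c_l$ that vanish there have linearly independent differentials. Problem (2.1) is *regular* if (2.2) is a regular system, with $(\lambda,\mu)$ ranging over the affine hull of $\Theta$ and with side constraints $\lambda_k,\mu_l$.

Regularity is unaffected by changes of coordinates, invertible linear combinations of the equations, and multiplication of any of the functions by positive functions.

**Definition 2.2.** A compact smooth $d$-manifold $W$ is *admissible* if $\partial W\ne\emptyset$ and $W$ is stably parallelizable, that is, its tangent bundle becomes trivial after a trivial bundle is added. It may be disconnected, and some of its components may be closed.

**Lemma 2.1.** *Let a system depend smoothly on a finite-dimensional parameter $\omega$ and be regular at $\omega=0$. Suppose that the sets $\Gamma^\omega_t$ lie in one compact subset of $N$ for all small $t$ and $\omega$. Then, for all small $t$ and $\omega$:*

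*(i) the system with parameter $\omega$ is regular, and $\Gamma_0^\omega$ is homeomorphic to $\Gamma^0_0$;*

*(ii) $\Gamma^0_t$ is homeomorphic to $\Gamma^0_0$;*

*(iii) if all $t_i>0$, then $\Gamma^0_t$ is a compact stably parallelizable manifold with corners, of dimension $\dim N-k-n$, whose boundary is the set where some $c_l$ vanishes.*

*The homeomorphisms preserve the zero set of each $c_l$.*

*Proof.* At a point of $\Gamma_0^0$, form the following list of functions: all $\varphi_j$; the vanishing $c_l$; and, for each $i$, both $\rho_i$ and $\sigma_i$ if both vanish, or the product $\rho_i\sigma_i$ otherwise. The point has a compact neighbourhood on which, for small $\omega$, the listed functions have independent differentials and the functions positive at the point stay positive. Cover $\Gamma^0_0$ by the interiors of finitely many such neighbourhoods. By compactness, $\Gamma_t^\omega$ lies arbitrarily near $\Gamma^0_0$ when $(t,\omega)$ is small. This gives regularity for small $\omega$.

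If all $t_i>0$, it also follows that the $\varphi_j$, the products $\rho_i\sigma_i$ and the vanishing $c_l$ have independent differentials along $\Gamma^0_t$. Thus $\Gamma_t^0$ is a submanifold with corners whose normal bundle is trivial, which proves (iii).

For (i), let the parameter be $s\omega$ at time $s\in[0,1]$. On each neighbourhood choose a time-dependent vector field of size $O(|\omega|)$ along whose trajectories the listed functions are constant. Patch these fields by a partition of unity. The resulting flow preserves each $\varphi_j$ and is tangent, in space-time, to the zero set of each $\rho_i,\sigma_i,c_l$. It therefore preserves their signs and carries $\Gamma_0^0$ onto $\Gamma_0^\omega$.

For (ii), fix $\omega=0$ and an index $i$. On each neighbourhood choose a vector field $V$ with $V\rho_i=V\sigma_i=1$ if both functions are listed, and with $V(\rho_i\sigma_i)=\rho_i+\sigma_i$ otherwise. Require $V$ to annihilate the rest of the list. After patching, $V$ is bounded and
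$$V(\rho_i\sigma_i)=\rho_i+\sigma_i,\qquad V\rho_i=1\text{ where }\rho_i=0,\qquad V\sigma_i=1\text{ where }\sigma_i=0.$$
Its flow preserves the equations, the other products, and the signs of the other paired functions and of the $c_l$.

Let the small vectors $t',t''$ differ only in that $t'_i=0<t_i''$. A trajectory from $\Gamma_{t'}$ enters the region $\rho_i,\sigma_i>0$ at once and stays there. In this region $V\sqrt{\rho_i\sigma_i}\ge1$. So the trajectory meets $\Gamma_{t''}$ exactly once, at a time that is at most $\sqrt{t_i''}$ and depends continuously on the starting point. Every backward trajectory from $\Gamma_{t''}$ likewise meets $\Gamma_{t'}$ exactly once. We obtain a continuous bijection between compact sets. Changing one coordinate of $t$ at a time proves (ii). ∎

**Lemma 2.2.** *Let $\Gamma$ be a compact subset of a Euclidean space that is a retract of a neighbourhood. Let $\pi$ be a linear map whose fibres in $\Gamma$ are convex, and put $S=\pi(\Gamma)$. Then $\pi:\Gamma\to S$ is a homotopy equivalence. Moreover, there is a continuous family of maps $h_s:S\to\Gamma$, $0<s\le1$, with $\pi h_s\to\mathrm{id}_S$ uniformly as $s\to0$.*

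*Proof.* Let $K_\delta(z)$ be the open $\delta$-neighbourhood of the fibre $\Gamma(z)$. It is convex. Take $\delta_n\downarrow0$, with the retraction defined on the $\delta_1$-neighbourhood of $\Gamma$. For each $n$, the sets $\{z:\Gamma(z)\subset K_{\delta_n}(z')\}$, $z'\in S$, form an open cover of $S$. Hence there are $\varepsilon_n\downarrow0$ such that, for each $z$, some $K_{\delta_n}(z')$ contains all fibres over the $\varepsilon_n$-ball about $z$.

Choose a finite partition of unity on $S$ with supports of diameter less than $\varepsilon_n$, and a point of $\Gamma$ over each support. Let $q_n(z)$ be the resulting convex combination of these points. The same set $K_{\delta_n}(z')$ then contains $\Gamma(z)$, $q_n(z)$ and $q_{n+1}(z)$.

Place $q_n$ at $s=1/n$, interpolate linearly, and apply the retraction. This defines $h_s$. Points of $K_{\delta_n}(z')$ lie within $\delta_n$ of $\Gamma$, and their images under $\pi$ differ by $O(\delta_n)$. Hence $\pi h_s\to\mathrm{id}_S$ uniformly, and $\pi h_1$ is homotopic to $\mathrm{id}_S$. Retracting the segments from $\gamma\in\Gamma$ to $q_1(\pi\gamma)$ shows that $h_1\pi$ is homotopic to $\mathrm{id}_\Gamma$. ∎

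The next lemma presents an admissible manifold as a set of parametrized fixed points. Put
$$Q=[-\tfrac12,\tfrac12]^{d-1}\times[0,\tfrac12],\qquad \partial'Q=\{\theta\in Q:|\theta|=\tfrac12\}.$$

**Lemma 2.3.** *For every admissible $W$ there are $n$ and a smooth map $\Psi:R^d\times R^n\to R^n$ such that, with $Z=[-1,1]^n$:*

*(i) $|\Psi|\le\frac12$, and $\Psi(\theta,z)=0$ whenever $|\theta|\ge\frac14$;*

*(ii) zero is a regular value of $z-\Psi(\theta,z)$ on $Q\times Z$ and on its face $\theta_d=0$;*

*(iii) $W_0=\{(\theta,z)\in Q\times Z:z=\Psi(\theta,z)\}$ is homeomorphic to $W$.*

*Proof.* Let $H=\{\theta\in R^d:\theta_d\ge0\}$, and let $W'$ be $W$ with one boundary point deleted. Inversion identifies a punctured half-ball about that point with the complement of a half-ball in $H$. By the relative Whitney embedding theorem [16], for some $n\ge d+2$ we can embed $W'$ as a closed subset of $H\times R^n$ so that:

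- $\partial W'=W'\cap(\partial H\times R^n)$, and $W'$ is a product near this boundary;
- $W'$ coincides with $H\times\{0\}$ outside a compact set.

The normal bundle is stably trivial and has rank $n>d$, so it is trivial. The complement of a half-ball in $H$ is contractible, so the trivialization can be chosen to be the standard one outside a compact set. After a dilation, both compact sets lie in $\{|(\theta,z)|<\frac18\}$.

Let $X=\{(\theta,z)\in H\times R^n:|(\theta,z)|\le\frac15\}$, and let $\partial'X$ be the union of its facets other than $\theta_d=0$. Put $L=(W'\cap X)\cup\partial'X$. Tubular coordinates give a smooth map $\Phi$ from a neighbourhood of $L$ in $X$ to $R^n$ that equals $z$ near $\partial'X$ and has zero set $W'\cap X$. Zero is a regular value of $\Phi$ and of its restriction to $\theta_d=0$.

Take a regular neighbourhood $T$ of $L$ within the domain of $\Phi$. The obstructions [15] to extending $\Phi|_T$ over $X$ without new zeros lie in
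$$H^{k+1}(X,T;\pi_k(S^{n-1}))\cong\widetilde H^k(L;\pi_k(S^{n-1})).$$
For $k\le d$ the coefficients vanish. Both $\partial'X$ and its intersection with $W'$ are discs, so $L$ is homotopy equivalent to the $d$-manifold $W'\cap X$. Hence the groups vanish for $k>d$ as well. The extension therefore exists, and we may smooth it away from $L$.

Extend $\Psi=z-\Phi$ by zero to $H\times R^n$, and then smoothly to $R^d\times R^n$ with compact support in $\{|\theta|<\frac14\}$. Replacing $\Psi(\theta,z)$ by $\Psi(\theta,cz)/c$ for large $c$ gives (i) and (ii). Finally, $W_0$ is a copy of $W$ with an open half-ball removed at the boundary, and so is homeomorphic to $W$. ∎

We shall compute $\Psi$ by means of small subgames. Put
$$\psi(x)=\frac1{1-x}-\frac1{1+x},\qquad \operatorname{sat}(\ell)=\max\{-1,\min\{1,\ell\}\}.$$
Then $\psi:(-1,1)\to R$ is an increasing diffeomorphism with $\psi'\ge\max\{2,\psi^2\}$.

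**Lemma 2.4.** *For $t>0$, $\lambda_1,\mu_1\in[0,1]$ and $\ell,a,b\in R$, the equations*
$$-\lambda_1y+a+t\psi(x)=0,\qquad \mu_1(x-\ell)+b+t\psi(y)=0\tag{2.3}$$
*have a unique solution in $(-1,1)^2$, and it is smooth in the data. Write $x=\chi(\ell,\lambda_1,\mu_1)$, and call $\chi$ the gate with parameters $(a,b,t)$. Then:*

*(i) $0\le\partial_\ell\chi\le1$.*

*(ii) Fix $\delta>0$ and let $(a,b,t)\to0$. Uniformly for $\lambda_1,\mu_1\in[\delta,1]$ and bounded $\ell$, we have $\chi\to\operatorname{sat}(\ell)$, $\partial_{\lambda_1}\chi\to0$ and $\partial_{\mu_1}\chi\to0$. If $\ell$ also stays away from $\pm1$, then $\partial_\ell\chi\to\operatorname{sat}'(\ell)$ uniformly.*

*(iii) If $a,b\ge\kappa>0$, $|\ell|\le M$ and $\min\{\lambda_1,\mu_1\}\le\delta\le\kappa/(2+2M)$, then $\partial_\ell\chi\le2\delta/\kappa^2$.*

*Proof.* The first equation makes $x$ a nondecreasing function of $y$. The left side of the second then increases strictly from $-\infty$ to $\infty$, so there is exactly one solution. Put $R_1=t\psi'(x)$ and $R_2=t\psi'(y)$. The Jacobian determinant is $D=\lambda_1\mu_1+R_1R_2>0$, and
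$$\partial_\ell\chi=\frac{\lambda_1\mu_1}D,\qquad\partial_{\lambda_1}\chi=\frac{R_2y}D,\qquad\partial_{\mu_1}\chi=\frac{\lambda_1(\ell-x)}D.$$
This proves smoothness and (i).

For (ii), it suffices to consider sequences along which $\lambda_1,\mu_1$ converge and $(x,y,\ell)\to(x^*,y^*,\ell^*)$.

Suppose that $x^*\ne\ell^*$. Then $t\psi(y)$ has a nonzero limit, and $y^*=\operatorname{sign}(\ell^*-x^*)$. Hence $t\psi(x)$ has a nonzero limit, and $x^*=y^*$. It follows that $|\ell^*|>1$ and $x^*=\operatorname{sat}(\ell^*)$. Since $\psi'\ge\psi^2$, both $R_1$ and $R_2$ tend to infinity, and all three derivatives tend to zero.

Suppose that $x^*=\ell^*$. Then $x^*=\operatorname{sat}(\ell^*)$ and $\partial_{\mu_1}\chi\to0$. If $y^*=0$ then $R_2\to0$, and if $y^*\neq0$ then $R_1\to\infty$. In both cases $\partial_{\lambda_1}\chi\to0$. If also $|\ell^*|<1$, then $y^*=0$ and $R_1R_2\to0$, so $\partial_\ell\chi\to1$.

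In case (iii), one of $|t\psi(x)|$ and $|t\psi(y)|$ is at least $\kappa/2$ by (2.3). Thus $R_1R_2\ge\kappa^2/2$, while $\lambda_1\mu_1\le\delta$. ∎

**Lemma 2.5.** *Let $\Psi:R^{d+n}\to R^n$ be smooth and $\varepsilon>0$. There are $\gamma_0,\dots,\gamma_J\in R^n$ and affine functions $\ell_1,\dots,\ell_J$ with the following property. For each $\delta>0$, the map*
$$\widetilde\Psi(\zeta,\lambda_1,\mu_1)=\gamma_0+\sum_{j=1}^J\gamma_j\,\chi_j(\ell_j(\zeta),\lambda_1,\mu_1)$$
*is within $\varepsilon$ of $\Psi(\zeta)$ in $C^1([-1,1]^{d+n}\times[\delta,1]^2)$ whenever the parameters of the gates $\chi_j$ are small enough.*

*Proof.* Polynomials are dense in $C^1$ and are linear combinations of powers of linear forms (cf. [21]). So it suffices to treat a scalar function $q(s)$, where $q$ is a polynomial and $s$ is a linear form with $|s|\le1$ on the cube.

On a fine grid, the piecewise linear interpolant $\tilde q$ is uniformly close to $q$, and its one-sided derivatives are uniformly close to $q'$. If $s_j\in(-1,1)$ are the interior grid points, we can write
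$$\tilde q(s)=c+c'\operatorname{sat}(s/2)+\sum_jc_j\operatorname{sat}(s-s_j-1)\qquad(|s|\le1).$$
At any $s$, at most one argument of $\operatorname{sat}$ equals $\pm1$. Replace each $\operatorname{sat}$ by a gate and let the parameters tend to zero. By Lemma 2.4, the values converge uniformly to $\tilde q$, and the derivatives in $\lambda_1,\mu_1$ converge uniformly to zero. Along any sequence of points tending to $s$, every limit of the derivative in $s$ lies between the one-sided derivatives of $\tilde q$ at $s$. The assertion follows by compactness. ∎

## 3. STRUCTURE OF THE SOLUTION SET

We first find the restrictions that a generic solution set must obey. No concavity or monotonicity in $(x,y)$ is assumed.

**Theorem 3.1.** *Under the assumptions of Section 2, the following hold.*

*(i) The tilts that make a given problem regular form an open set of full measure. The regular games form an open set of full measure among the finite games of any given size and, if $m=p$, among the zero-sum games of that size.*

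*(ii) If the problem is regular, then $\Gamma(F,G)$ is homeomorphic to an admissible manifold $W$, and $\partial W$ corresponds to the points where some weight vanishes. Each of $S$, $E$ and $S^+$ is homotopy equivalent to $W$.*

*(iii) In any smooth finite-dimensional family of data $(F,G)$, the problems near a regular one are regular, and their sets $\Gamma(F,G)$ are homeomorphic.*

*Proof.* We check the compactness hypothesis of Lemma 2.1. Choose $\bar x$ with all $\alpha_i(\bar x)>0$. On $\Gamma_t$, concavity of the $\alpha_i$ gives
$$\langle T_\lambda,\bar x-x\rangle=\sum_i\xi_i\langle\nabla\alpha_i(x),\bar x-x\rangle\ge\sum_i\xi_i\alpha_i(\bar x)-\sum_it_i.$$
So $\xi$ is bounded, locally uniformly in $t$ and the parameter, and the same holds for $\eta$. Lemma 2.1(i) now gives (iii) and the openness in (i).

Choose a subset of the functions $\alpha_i,\xi_i,\beta_j,\eta_j,\lambda_k,\mu_l$, and consider the set where the chosen functions vanish and the others are positive. The chosen functions have independent differentials there, so this set is a manifold. The system is regular at a solution lying in it exactly when the equations of (2.2), restricted to it, are submersive at that point. A tilt adds the constant $(a,b)$ to the equations. By Sard's theorem, applied to these finitely many manifolds, almost every tilt is regular.

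The statements about games follow from Fubini's theorem. For zero-sum games, note that adding $\langle a,x\rangle-\langle b,y\rangle$ to every $f_k$ produces the tilt $(a,b)$ within that class.

Now let the problem be regular, and write $\Gamma=\Gamma(F,G)$. By Lemma 2.1(ii) and (iii), after rounding corners, $\Gamma$ is homeomorphic to a compact stably parallelizable $d$-manifold with the stated boundary. For every $(\lambda,\mu)\in\Theta$, the variational inequality for $(T_\lambda,U_\mu)$ on $A\times B$ has a solution by Brouwer's theorem. Since $d\ge1$, we may take weights with a zero coordinate. So the boundary is nonempty.

A compact manifold in a Euclidean space is a neighbourhood retract. By Lemma 2.2, $\pi:\Gamma\to S$ is a homotopy equivalence. A collar gives a homotopy $k_s:\Gamma\to\Gamma$ with $k_0=\mathrm{id}$ and $k_s(\Gamma)\subset\Gamma\setminus\partial\Gamma$ for $s>0$. The maps $\pi k_sh_s$ extend continuously to $\mathrm{id}_S$ at $s=0$, and take values in $S^+$ for $s>0$. Hence the inclusion into $S$ of any set between $S^+$ and $S$ is a homotopy equivalence. This applies to $S^+$ and to $E$. ∎

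**Remark 3.1.** For a regular problem, $S$ has finitely many components and each is path-connected. So the two properties studied in [27] are generically equivalent in our setting. The results of [27] also cover set-valued data in locally convex spaces, which we do not treat.

Connectedness itself can fail stably, even for $2\times2$ zero-sum games.

**Example 3.1.** Let $A=B=[-1,1]$, $f(x,y)=(x(y+2),-y(x+2))$ and $g=-f$. The first player's criteria have slopes $y+2$ and $-y$. Thus every $x$ is acceptable if $y\ge0$, and only $x=-1$ if $y<0$. The same holds with the players exchanged. Hence
$$S=\{(-1,-1)\}\cup[0,1]^2.$$
A small perturbation of the game only replaces the square by a nearby rectangle.

## 4. REALIZATION AND CLASSIFICATION OF THE SOLUTION SETS

We now show that Theorem 3.1 lists all the restrictions, and that finite games already exhibit every possibility.

**Theorem 4.1.** *Let $m+p\ge3$, and let $W$ be an admissible manifold of dimension $m+p-2$. There is a regular finite game with $m$ and $p$ criteria, zero-sum if $m=p$, with the following property. For every sufficiently close game of the same size, there is a homeomorphism from $S$ onto $W$ that carries $E$ onto $W\setminus\partial W$.*

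*Proof.* Exchanging the players if necessary, assume $p\ge2$. We first build a regular game on cubes with $\Gamma\cong W$. We then make it zero-sum, arrange that the strategies determine the weights, and pass to simplices.

*Step 1. A game on cubes.* Take $\Psi$ from Lemma 2.3. Fix $\varepsilon\in(0,\frac14)$, small in terms of $\Psi,m,p$ as specified in Step 2, and take $\gamma_j,\ell_j$ from Lemma 2.5. The first player chooses
$$x=(\theta',\theta'',w,z),\qquad\theta'=(\theta'_2,\dots,\theta_m'),\quad\theta''=(\theta''_2,\dots,\theta''_p),\quad w\in R^J,\quad z\in R^n.$$
The second chooses $y=(\bar\theta',\bar\theta'',\bar w,\bar z)$ of the same shape. All coordinates range over $[-1,1]$. Put $\theta=(\theta',\theta'')\in R^d$. Put $o_l=1$ for $l<p$ and $o_p=0$. Define the criteria by requiring, for all $(\lambda,\mu)\in\Theta$,
$$\langle\lambda,f\rangle=\sum_{k=2}^m\Big(\frac1m-\lambda_k\Big)\theta'_k-\lambda_1\big(\langle\theta'',\bar\theta''\rangle+\langle w,\bar w\rangle+\langle z,\bar z\rangle\big)+\langle a,x\rangle,$$
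$$\begin{aligned}\langle\mu,g\rangle={}&\sum_{l=2}^p\big(\mu_1(\theta''_l+o_l)-\mu_l\big)\bar\theta''_l+\mu_1\sum_{j=1}^J\big(w_j-\ell_j(\theta,z)\big)\bar w_j\\&+\mu_1\Big\langle z-\gamma_0-\sum_{j=1}^J\gamma_jw_j,\ \bar z\Big\rangle+\langle b,y\rangle.\end{aligned}$$
The right sides are affine in the weights, so this defines a game. Among the $f_k$ only $f_1$ depends on $y$, and among the $g_l$ only $g_1$ depends on $x$.

Consider $\Gamma_t$ with all $t_i$ equal to a number $t>0$. After the multipliers are eliminated, its equations are $T_\lambda+t\psi(x)=0$ and $U_\mu+t\psi(y)=0$, with $\psi$ applied coordinatewise. They make $\bar\theta'$ constant and give
$$\lambda_k=\tfrac1m+a_k+t\psi(\theta'_k),\qquad k=2,\dots,m,\tag{4.1}$$
where $a_k$ is the tilt of $\theta_k'$.

Every other coordinate of $x$, together with its barred partner, satisfies equations of the form (2.3). For $\theta''_l$ we may take $\ell=-o_l$ and absorb $-\mu_l$ into $b$. Thus $\theta$ is a smooth function of $(\lambda,\mu)$ on all of $\Theta$. When $\mu_1>0$, we can instead view $\theta''_l$ as the output of a gate with input
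$$\tau_l=\mu_l/\mu_1-o_l.$$
Next, $w_j$ is the output of a gate with input $\ell_j(\theta,z)$, so that $\gamma_0+\sum_j\gamma_jw_j=\widetilde\Psi$. Finally, $z_i$ is the output of a gate $\chi^i$ with input $\widetilde\Psi_i$. Therefore
$$\Gamma_t\cong\{(\lambda,\mu,z)\in\Theta\times Z:z=\Lambda(\lambda,\mu,z)\},\tag{4.2}$$
where
$$\Lambda_i=\chi^i\big(\widetilde\Psi_i(\theta,z,\lambda_1,\mu_1),\lambda_1,\mu_1\big).$$

We choose the remaining constants in the following order.

(a) Let $M$ bound both $|\widetilde\Psi|$ and the Lipschitz constant of $\widetilde\Psi$ in $z$, for all weights and all gate parameters. This is possible by Lemma 2.4(i).

(b) Put $\delta_0=1/(2m+2p)$. By Lemma 2.4(ii), choose $\kappa>0$ so that every gate with parameters in $(0,2\kappa)$ is within $\varepsilon$ of the function $\ell$ in $C^1([-\frac34,\frac34]\times[\delta_0,1]^2)$.

(c) Choose $\delta>0$ with $\delta\le\delta_0$, $\delta\le\kappa/(2+2M)$ and $2\delta M/\kappa^2\le\frac12$.

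(d) Take the tilts of $z$ and $\bar z$ in $(\kappa,2\kappa)$. Take all other tilts, and $t<\min\{1,\kappa\}$, so small that:

- the conclusion of Lemma 2.5 holds;
- the gates for $\theta''$ are within $\varepsilon$ of $\operatorname{sat}$ on $[-1,1/\delta]\times[\delta,1]^2$, and within $\varepsilon$ of $\ell$ in $C^1([-\frac12,\frac12]\times[\delta,1]^2)$;
- for $|\theta'|\le\frac12$, equation (4.1) gives weights $\lambda_1,\dots,\lambda_m\ge1/(2m)$.

By Theorem 3.1(i), the tilts can be chosen so that the game is regular. We then decrease $t$ until $\Gamma_t\cong\Gamma$, by Lemma 2.1(ii).

*Step 2. The set $\Gamma$ is homeomorphic to $W$.* Let
$$\Theta_0=\{(\lambda,\mu)\in\Theta:\mu_1>0,\ |(\theta',\tau)|\le\tfrac12\},$$
and let $\Theta_1$ be the closure of $\Theta\setminus\Theta_0$. By (4.1) and the definition of $\tau$, the set $\Theta_0$ is a convex polytope on which $\lambda_1,\mu_1\ge\delta_0$. The map $(\theta',\tau)$ is a diffeomorphism from $\Theta_0$ onto $Q$, and it carries $\Theta_0\cap\Theta_1$ onto $\partial'Q$. The only facet of $\Theta$ that meets $\Theta_0$ is $\mu_p=0$. Hence the rays from a relative interior point of $\Theta_0\cap\{\mu_p=0\}$ identify $\Theta_1$ with $\partial'Q\times[0,1]$.

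We claim that, over $\Theta_1$, the map $\Lambda$ is a contraction of $Z$. If $\min\{\lambda_1,\mu_1\}\le\delta$, this follows from Lemma 2.4(iii) and choices (a) and (c). Otherwise $|(\theta',\tau)|\ge\frac12$, so $|\theta|\ge\frac14$ by (d), and $\Psi(\theta,\cdot)=0$. Then $\widetilde\Psi$ is $\varepsilon$-Lipschitz in $z$, and so is $\Lambda$ by Lemma 2.4(i). This proves the claim. Consequently the compact part of (4.2) lying over $\Theta_1$ projects homeomorphically onto $\Theta_1$.

Over $\Theta_0$ we use the coordinates $(\theta',\tau)\in Q$. In these coordinates the derivatives of $\lambda_1$ and $\mu_1$ are bounded in terms of $m$ and $p$. Also $|\widetilde\Psi|\le\frac12+\varepsilon<\frac34$. By (b), (d) and the chain rule,
$$\|\Lambda-\Psi\|_{C^1(Q\times Z)}\le C\varepsilon,$$
where $C$ depends only on $\Psi,m,p$.

By Lemma 2.3, the equations $z=\Psi$, with the side constraints defining $Q\times Z$ and no pairs, form a regular system. On a compact set this is an open condition in the $C^1$ norm. We take $\varepsilon$ so small that it holds for every map within $C\varepsilon$ of $\Psi$. Applying Lemma 2.1(i) along the segment from $\Psi$ to $\Lambda$ gives a homeomorphism from the part of (4.2) over $\Theta_0$ onto $W_0$. It matches the parts lying over $\partial'Q$.

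Thus $\Gamma_t$ is $W_0$ with a cylinder $\partial'Q\times[0,1]$ attached along $\partial'Q\times\{0\}$. Since $W_0$ coincides with $Q\times\{0\}$ where $\frac14\le|\theta|\le\frac12$, this only lengthens an existing collar. Hence $\Gamma\cong\Gamma_t\cong W_0\cong W$.

*Step 3. Making the game zero-sum.* This step is needed only when $m=p$, in which case $m\ge2$. For small $\nu>0$ put
$$f'_1=\nu f_1-g_2,\qquad f'_2=f_2-\nu g_1,\qquad f'_k=f_k-g_k\quad(k\ge3).$$
Terms that depend only on the opponent's strategy do not affect $F$ or $G$. So the zero-sum game $(f',-f')$ defines the same problem as the game with criteria
$$(\nu f_1,\ f_2-\nu g_1,\ f_3,\dots,f_m),\qquad(g_2-\nu f_1,\ \nu g_1,\ g_3,\dots,g_m).$$

Multiplying a player's criteria by positive constants $c_k$ amounts to the change of coordinates $\lambda_k\mapsto c_k\lambda_k/\sum_jc_j\lambda_j$, with the multipliers divided by the same sum. It multiplies each function of the system by a positive function, and so preserves regularity and $\Gamma$. Permuting the criteria does the same. These operations turn our game into
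$$(f_1,\ f_2-\nu g_1,\ f_3,\dots,f_m),\qquad(g_1,\ g_2-\nu f_1,\ g_3,\dots,g_m),$$
which is a small perturbation of $(f,g)$. By Theorem 3.1(iii), $(f',-f')$ is regular and has $\Gamma\cong W$. We rename it $(f,g)$.

*Step 4. Recording the weights.* Let $q=\max\{m,p\}$, let $e_k$ be the unit vectors of $R^q$, and regard $\lambda,\mu$ as vectors in $R^q$. Give the players additional variables $x^\circ,y^\circ\in[-1,1]^q$. For each $k$, add
$$\langle x^\circ-\tfrac12e_k,\ y^\circ-\tfrac12e_k\rangle$$
to $f_k$ (if $k\le m$) and subtract it from $g_k$ (if $k\le p$). A zero-sum game stays zero-sum.

The new components of $T_\lambda$ and $U_\mu$ are $y^\circ-\lambda/2$ and $\mu/2-x^\circ$. If $y_i^\circ>\lambda_i/2$ at a solution, then $x^\circ_i=-1$, which forces $y_i^\circ=-1$, a contradiction. The opposite inequality is excluded in the same way. Hence $y^\circ=\lambda/2$. As this point is interior, $x^\circ=\mu/2$, and all new multipliers vanish. The new equations and multipliers have independent differentials in the new variables. So the enlarged game, again called $(f,g)$, is regular and has $\Gamma\cong W$.

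*Step 5. Passing to a finite game.* Both cubes have the same dimension $r$. Give each player the $2r$ pure strategies $(i,\pm)$. For a mixed strategy $X$ of the first player put
$$u_i=X_{i+}+X_{i-},\qquad\hat x_i=r(X_{i+}-X_{i-}),$$
and define $v,\hat y$ likewise from the second player's strategy $Y$. For a new small parameter $\nu>0$, set
$$\hat f_k=\langle u,v\rangle+\nu f_k(\hat x,\hat y),\qquad\hat g_l=-\langle u,v\rangle+\nu g_l(\hat x,\hat y).$$
This is a finite game, and it is zero-sum if $(f,g)$ is.

At $\nu=0$, both $u$ and $v$ are uniform at every solution, since these are the only optimal strategies in the matrix game $\langle u,v\rangle$. By compactness, $u$ and $v$ are strictly positive at all solutions when $\nu$ is small. We may therefore use coordinates $(u,x,v,y)$ defined by
$$X_{i\pm}=\tfrac12u_i(1\pm x_i),\qquad Y_{i\pm}=\tfrac12v_i(1\pm y_i).$$
Then $\hat x_i=ru_ix_i$ and $\hat y_i=rv_iy_i$.

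Write $T=T_\lambda(\hat x,\hat y)$ and $U=U_\mu(\hat x,\hat y)$ for the weighted gradients of the game on cubes. The weighted marginal costs of the strategy $(i,\pm)$ are $v_i\pm\nu rT_i$ for the first player and $-u_i\pm\nu rU_i$ for the second. Denote the multipliers by $2\nu r\xi_{i\pm}$ and $2\nu r\eta_{i\pm}$. The equations of (2.2) say that marginal cost minus multiplier is the same for all pure strategies of a player. Taking differences and averages within each index $i$, we obtain
$$\begin{cases}T_i=\xi_{i+}-\xi_{i-},&v_i-\nu r(\xi_{i+}+\xi_{i-})\ \text{ is independent of }i,\\ U_i=\eta_{i+}-\eta_{i-},&u_i+\nu r(\eta_{i+}+\eta_{i-})\ \text{ is independent of }i.\end{cases}\tag{4.3}$$
Up to positive factors, the pairs are $(1\pm x_i,\xi_{i\pm})$ and $(1\pm y_i,\eta_{i\pm})$.

This system is smooth in $\nu$, also at $\nu=0$. On its sets $\Gamma_t$ the differences $\xi_{i+}-\xi_{i-}$ are bounded, and one of $\xi_{i+},\xi_{i-}$ is at most $|t|$. The same holds for $\eta$. So the multipliers are bounded, and $u,v$ are within $O(\nu)$ of uniform. Thus the compactness hypothesis of Lemma 2.1 holds.

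At $\nu=0$, the conditions on the right of (4.3) are independent linear equations that make $u,v$ uniform. The rest of the system is then that of $(f,g)$. Hence the system is regular at $\nu=0$. By Lemma 2.1(i), for small $\nu>0$ the game $(\hat f,\hat g)$ is regular and has $\Gamma\cong W$. By Step 4, we can also require that, at all its solutions, both $(i,+)$ and $(i,-)$ have positive probability for each index $i$ belonging to $x^\circ$ or $y^\circ$. Fix such a $\nu$.

*Step 6. The solution set itself.* Every game close to $(\hat f,\hat g)$ has $\Gamma\cong W$, by Theorem 3.1(iii). Its solutions are close to solutions of $(\hat f,\hat g)$, so the positivity just obtained persists.

Let $D_k\in R^q$ be the vector of cost differences between $(i,+)$ and $(i,-)$ in the first player's $k$-th criterion, as $i$ runs over the indices of $x^\circ$. At a point of $\Gamma$, strategies of positive probability have equal weighted cost, so
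$$\sum_k\lambda_kD_k=0.$$
For $(\hat f,\hat g)$ we have $D_k=2\nu r(\hat y^\circ-\frac12e_k)$. These vectors are affinely independent, and they remain so for all nearby games, uniformly in $Y$. Hence the strategies determine $\lambda$, and in the same way $\mu$. The multipliers are then determined by (2.2).

So $\pi:\Gamma\to S$ is a continuous bijection of compact sets, and $S\cong W$. By Theorem 3.1(ii), the set $E=S^+$ corresponds to $W\setminus\partial W$. ∎

**Corollary 4.1.** *Fix $m,p$ with $m+p\ge3$. For a topological space $K$ the following are equivalent:*

*(a) $K$ is homotopy equivalent to a compact stably parallelizable $(m+p-2)$-manifold with nonempty boundary;*

*(b) $K$ is homotopy equivalent to $S$ for some regular problem satisfying the assumptions of Section 2;*

*(c) for some size, the finite games with $S$ homotopy equivalent to $K$ do not form a null set;*

*(d) for some size, these games include a nonempty open set.*

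*If $m=p$, conditions (c) and (d) may be read in the space of zero-sum games. The same equivalences hold with $E$ in place of $S$.*

*Proof.* Theorem 4.1 shows that (a) implies (d), and (d) clearly implies (c). By Theorem 3.1(i), (c) implies (b). By Theorem 3.1(ii), (b) implies (a). ∎

**Remark 4.1.** Corollary 4.1 is a counterpart, for two players with vector payoffs, of the theorem of Wilson and Harsanyi. Sets of positive dimension in the scalar universality theorems [1, 7] are destroyed by generic perturbations, whereas those of Theorem 4.1 persist. The number of pure strategies in Theorem 4.1 depends on $W$, and we do not estimate it.

**Example 4.1.** (i) Let $m=p=2$. A compact surface is stably parallelizable exactly when it is orientable. Up to homotopy, the solution sets of generic zero-sum games with two criteria are therefore precisely the finite disjoint unions of finite connected graphs and closed orientable surfaces that include at least one graph (possibly a point). A torus can be a component but cannot be the whole solution set. A projective plane cannot be a component.

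(ii) Let $m=p=3$. Given a finite presentation of a group, attach 1-handles and 2-handles to a 4-ball accordingly, with framings chosen so that the result is a spin manifold. It has the homotopy type of a 2-complex, and so is parallelizable. Thus every finitely presented group is the fundamental group of a connected solution set throughout an open set of zero-sum games with three criteria.

The last example shows that the restrictions disappear without genericity.

**Example 4.2.** Let $K$ be a nonempty finite simplicial complex. Let the rows of a game be its vertices $i$, and let the columns be its nonempty simplices $\sigma$. Fix a vertex $i_0$ and put $\sigma_0=\{i_0\}$. Let $N_{i\sigma}=0$ if $i\in\sigma$, and $N_{i\sigma}=1$ otherwise. Obtain $C$ from $N$ by setting row $i_0$ to zero, and $D$ from $N$ by setting column $\sigma_0$ to zero. Consider the zero-sum game with
$$f_1(i,\sigma)=C_{i\sigma}-2\cdot\mathbf 1_{\sigma\ne\sigma_0},\qquad f_2(i,\sigma)=-D_{i\sigma}+2\cdot\mathbf 1_{i\ne i_0}.$$
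Row $i_0$ is always best for $f_1$ and strictly best for $f_2$. So the first condition in (2.1) is $x^TCy=0$. In the same way, the second is $x^TDy=0$. Hence $S$ is the polyhedron $\{x^TNy=0\}$, which projects onto $K$ with convex fibres. By Lemma 2.2, $S$ is homotopy equivalent to $K$.
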